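# The stagewise transportation bound: a correction and a proof by substitution

Claude

*Autonomous unpublished manuscript*

**Abstract** The stagewise transportation bound of Pflug and Pichler compares a multistage stochastic program with its image under a nonanticipative transport map. As published, the bound is false. For standard Borel state spaces we show that it holds for all objectives exactly when the map satisfies a conditional independence property. For these maps, both halves of the bound follow by substituting a nonanticipative map into a policy, without convexity or Jensen's inequality. The same argument proves the stability theorem for the nested distance without convexity, for standard Borel decision spaces. For arbitrary nonanticipative maps we obtain a bound with optimal dimension-free coefficients, provided that the objective and the transition probabilities are Lipschitz.

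**Keywords** Scenario trees · Stochastic optimization · Causal transport

**Mathematics Subject Classification** 90C15 · 60B05

## 1 Introduction

A scenario tree is useful if the optimization problem on the tree has nearly the same value as the original problem. The main theorem of Pflug and Pichler [14, Theorem 16] addresses trees obtained from a process $\xi$ by a nonanticipative map $T$. It asserts, for convex problems, that the two values differ by at most the transportation cost $\mathbb E\,c(\xi,T(\xi))$.

*This statement cannot be proved as printed, because it is false* (Example 2 below). We prove it under an additional hypothesis on $T$, called compatibility. We also show that every map violating this hypothesis violates the bound for some convex problem. The proof thus covers all maps for which the published statement is true.

One half of the bound is immediate, as a policy on the tree, composed with $T$, is a policy for $\xi$. For the other half, the shortest argument known to us is the one in [13,14] (cf. also Bartl and Wiesel [4]):

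(i) replace a policy for $\xi$ by its conditional mean given the second process, which requires integrability,

(ii) check that the mean is nonanticipative,

(iii) check that it is feasible, using convexity of the feasible set, and

(iv) compare the costs by a conditional Jensen inequality with a random parameter.

Step (ii) is where [14] fails and where compatibility is needed. Our route is the following:

(i) simulate $\xi$ from the second process by conditional quantiles, and

(ii) substitute the simulated path into the policy.

For each fixed seed the simulation is a nonanticipative map, so the second half becomes a repetition of the first. Decisions are never averaged, and feasibility is automatic. For bounded convex problems the repaired averaging argument is short as well. The simplification is that a single device gives both halves, and that integrability of policies, convexity and Jensen's inequality all drop out.

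The ingredients are classical. The simulation is Rosenblatt's transformation [16], and fixing the seed is the passage from behavior strategies to mixtures of pure strategies (cf. Aumann [1]). Compatibility is the hypothesis (H) of Brémaud and Yor [8], known as causality in transportation theory (cf. Backhoff et al. [3]). Closest to our argument are Beiglböck and Lacker [5], who identify adapted processes as the extreme points of the compatible laws in discrete time and discuss the consequences for stochastic control. Accordingly, we claim no novelty for Lemma 7, although we prove it in full.

Heitsch, Römisch and Strugarek [9] showed that closeness of paths does not control multistage values. Kirui, Pflug and Pichler [10, Sect. 2.4.1] observe that transport maps treat the two processes asymmetrically. We are not aware of an earlier correction of [14, Theorem 16].

*Outline of the paper.* Section 2 states the published bound and gives two counterexamples. Section 3 proves the corrected theorem and the necessity of its hypothesis. Section 4 treats the nested distance, and Sect. 5 treats arbitrary nonanticipative maps under Lipschitz assumptions. Section 6 concludes.

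## 2 Transport maps and optimal values

### 2.1 The two optimization problems

The stages are $t=0,\dots,N$, and $a^t:=(a_0,\dots,a_t)$ denotes the history of a path $a$. The process $\xi$ has law $P$ on $\Xi=\Xi_0\times\dots\times\Xi_N$, where each $\Xi_t$ is a standard Borel space, for example a Borel subset of $\mathbb R^{m_t}$. The factors of the second path space $\tilde\Xi=\tilde\Xi_0\times\dots\times\tilde\Xi_N$ and the decision spaces $\mathbb X_t$ are arbitrary measurable spaces. The feasible set $\mathbb X\subset\mathbb X_0\times\dots\times\mathbb X_N$ is nonempty. All sets and functions are assumed to be (jointly) measurable.

**Definition 1** A map between path spaces is *nonanticipative* if, for every $t$, its component at stage $t$ is a function of the history $a^t$ of its argument. A *policy* is a nonanticipative map with values in $\mathbb X$.

Compositions of nonanticipative maps are nonanticipative. Throughout, $T:\Xi\to\tilde\Xi$ is nonanticipative, and $\eta:=T(\xi)$ has the pushforward law $P^T$. The real-valued objectives $Q$ and $\tilde Q$ satisfy

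$$|Q(x,a)-\tilde Q(x,b)|\le c(a,b)\qquad(x\in\mathbb X,\ a\in\Xi,\ b\in\tilde\Xi).\tag{1}$$

The optimal values are

$$v:=\inf_x\mathbb E\,Q(x(\xi),\xi),\qquad \tilde v:=\inf_{\tilde x}\mathbb E\,\tilde Q(\tilde x(\eta),\eta),$$

where $x$ and $\tilde x$ range over the policies on $\Xi$ and $\tilde\Xi$, respectively.

As usual in minimization, an expectation is $+\infty$ if the positive part is not integrable. The inequality $|v-\tilde v|\le C$ stands for $v\le\tilde v+C$ and $\tilde v\le v+C$, and it is void if $C=\infty$.

### 2.2 Failure of the published bound

Theorem 16 of [14] asserts that

$$|v-\tilde v|\le\mathbb E\,c(\xi,T(\xi))\tag{2}$$

for every nonanticipative $T$, if $\mathbb X$ is convex and $\tilde Q$ is convex in $x$. In both examples below, $N=2$, $\Xi=\tilde\Xi=\mathbb X=\mathbb R^3$, $\tilde Q=Q$ and $c(a,b)=\sum_t|a_t-b_t|$.

**Example 2** We use the standard pair of processes from adapted transport (cf. [7, Example 3]). Let $\sigma=\pm1$ with equal probabilities, let $0<\varepsilon<1$, and put

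$$\xi=(0,\varepsilon\sigma,\sigma),\qquad T(a)=(0,0,a_2),\qquad Q(x,a)=|x_1-a_2|.$$

All published hypotheses hold. The decision $x_1=\xi_1/\varepsilon$ gives $v=0$. Since $\eta^1=(0,0)$, the decision $\tilde x_1$ is deterministic, and so $\tilde v=\min_{r}\mathbb E|r-\sigma|=1$. But the right-hand side of (2) is $\varepsilon$.

*Remark 3* The proof in [14] conditions a policy on $\eta$. Jensen's inequality requires conditioning on the whole path, while nonanticipativity permits only the history. The two differ in Example 2, where $\mathbb E[x_1\mid\eta]=\sigma$ and $\mathbb E[x_1\mid\eta^1]=0$.

**Example 4** The bound also fails for the Gaussian random walk. Let $\xi_0=0$, let $\xi_1$ and $\xi_2-\xi_1$ be independent standard normal variables, and put $\mu:=\mathbb E|\xi_1|$. Let $\rho$ round to a finite grid, so fine that $\delta:=\mathbb E|\xi_2-\rho(\xi_2)|<(\sqrt2-1)\mu/2$. Consider

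$$T(a)=(0,0,\rho(a_2)),\qquad Q(x,a)=|x_1-a_2|-|a_1|.$$

Here $T$ is the stagewise nearest-neighbor map onto a tree with one node at stage 1. The decision $x_1=\xi_1$ gives $v\le0$, whereas

$$\tilde v\ge\min_r\mathbb E|r-\xi_2|-\delta=\sqrt2\,\mu-\delta>\mu+\delta=\mathbb E\,c(\xi,T(\xi)).$$

## 3 The main theorem for compatible maps

### 3.1 Compatibility and simulation

In both examples the map discards information which helps to predict the future of the tree. The following definition excludes this.

**Definition 5** *(Compatibility, cf. [5,8])* A process $z$ is *compatible with* a process $y$ if

$$\mathbb E[g(y)\mid z^t,y^t]=\mathbb E[g(y)\mid y^t]\quad\text{a.s.}\tag{3}$$

for all $t$ and all bounded $g$. The map $T$ is *compatible* (for $P$) if $\xi$ is compatible with $\eta=T(\xi)$, that is, if $\mathbb E[g(\eta)\mid\xi^t]=\mathbb E[g(\eta)\mid\eta^t]$ for all $t$ and all bounded $g$.

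*Remark 6* Discretizing innovations gives compatible maps. Suppose that $\xi$ generates the same filtration as independent variables $e_0,\dots,e_N$, and that each $\eta_t$ is a function of $(\eta^{t-1},e_t)$. Then $\eta$ is a function of $\eta^t$ and $(e_{t+1},\dots,e_N)$. The latter vector is independent of $\xi^t$, which gives (3).

**Lemma 7** *Let $z$ be compatible with $y$, where the $z_t$ take values in standard Borel spaces and the $y_t$ in arbitrary measurable spaces. Let $U$ be uniform on $(0,1)^{N+1}$ and independent of $y$. Then there are nonanticipative maps $S_u$, jointly measurable in $u\in(0,1)^{N+1}$ and the path, such that*

$$(S_U(y),y)\quad\text{has the same law as}\quad(z,y).$$

*Proof* By Borel isomorphism we may assume that the state space of $z_t$ is a Borel set $Z_t\subset\mathbb R$. Let $F_t(\cdot\mid z^{t-1},y^t)$ be a regular conditional distribution function of $z_t$, where $z^{-1}$ is empty.

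The right-hand side of (3) does not involve $z_t$, so $z_t$ and $y$ are conditionally independent given $(z^{t-1},y^t)$. Hence $F_t$ is also the conditional distribution function of $z_t$ given $(z^{t-1},y)$.

Define $s=S_u(b)$ recursively by the quantiles

$$s_t:=\min\{r: F_t(r\mid s^{t-1},b^t)\ge u_t\}.$$

The quantile is jointly measurable, because it is at most $r$ exactly if $u_t\le F_t(r\mid s^{t-1},b^t)$. It lies outside $Z_t$ only for a null set of $u_t$, and there we replace it by a fixed point of $Z_t$.

By construction $S_u$ is nonanticipative. Given $y$ and the earlier components of $S_U(y)$, its component at stage $t$ has distribution function $F_t$, exactly as for $z$. The laws thus agree, by induction on $t$. □

### 3.2 The bound and its proof

**Theorem 8** (Stagewise transportation bound) *Assume the setting of Sect. 2.1, including (1). Every nonanticipative map $T$ satisfies*

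$$v\le\tilde v+\mathbb E\,c(\xi,T(\xi)).$$

*If $T$ is also compatible, then*

$$|v-\tilde v|\le\mathbb E\,c(\xi,T(\xi)).$$

*Remark 9* The decision spaces need no linear structure. In particular, the theorem covers integer decisions and nonconvex objectives.

*Proof of Theorem 8* We may assume that $C:=\mathbb E\,c(\xi,\eta)<\infty$. If $\tilde x$ is a policy on $\tilde\Xi$, then $\tilde x\circ T$ is a policy on $\Xi$. By (1),

$$v\le\mathbb E\,Q(\tilde x(\eta),\xi)\le\mathbb E\,\tilde Q(\tilde x(\eta),\eta)+C,$$

and the infimum over $\tilde x$ gives the first assertion.

Now let $T$ be compatible, and take $S_u$ from Lemma 7 for $(z,y)=(\xi,\eta)$. Let $x$ be a policy on $\Xi$ with $\mathbb E\,Q(x(\xi),\xi)<\infty$ (if there is none, then $v=\infty$ and we are done). Every $x\circ S_u$ is a policy on $\tilde\Xi$, so that

$$\tilde v\le\int\mathbb E\,\tilde Q\big(x(S_u(\eta)),\eta\big)\,du=\mathbb E\,\tilde Q(x(\xi),\eta)\le\mathbb E\,Q(x(\xi),\xi)+C.\tag{4}$$

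The equality follows from Lemma 7 and Fubini's theorem, which applies because $\tilde Q(x(\xi),\eta)$ has an integrable positive part by (1). The infimum over $x$ completes the proof. □

*Remark 10* The chain (4) does not use that $\eta$ is a function of $\xi$. It therefore proves

$$\tilde v\le v+\mathbb E\,c(\zeta,\theta)\tag{5}$$

whenever $\zeta$ has law $P$, $\theta$ has law $P^T$, and $\zeta$ is compatible with $\theta$.

### 3.3 Necessity of compatibility

**Proposition 11** *If the nonanticipative map $T$ is not compatible, then (2) fails for $\mathbb X=[0,1]^{N+1}$ and some bounded $Q$, $\tilde Q$ and $c$ satisfying (1), with $Q$ and $\tilde Q$ convex in $x$.*

*Proof* As in Blackwell's comparison of experiments [6], we detect the lost information by a decision problem. Choose $t$ and $g:\tilde\Xi\to[0,1]$ such that $M:=\mathbb E[g(\eta)\mid\xi^t]$ and $\tilde M:=\mathbb E[g(\eta)\mid\eta^t]$ differ with positive probability. Put

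$$\tilde Q(x,b):=(x_t-g(b))^2,\qquad Q(x,a):=\tilde Q(x,T(a)),\qquad c(a,b):=2\,|g(T(a))-g(b)|.$$

Then (1) holds and $c(\xi,T(\xi))=0$. The optimal decisions at stage $t$ are $M$ and $\tilde M$, respectively. As $\eta^t$ is a function of $\xi^t$, orthogonality gives $\tilde v-v=\mathbb E(M-\tilde M)^2>0$. □

## 4 The nested distance

The second stability result in [14] is its Theorem 21, which is taken from [13] and assumes convexity. Substitution proves it without this assumption.

Let $\mathbb P=(\Omega,(\mathcal F_t),P,\xi)$ and $\tilde{\mathbb P}=(\tilde\Omega,(\tilde{\mathcal F}_t),\tilde P,\tilde\xi)$ be arbitrary filtered probability spaces carrying adapted processes. Their paths lie in a common separable metric space $(\Xi,\mathsf d)$. In this section a policy is an adapted process $x$ with $x\in\mathbb X$ almost surely, and $v(\mathbb P):=\inf_x\mathbb E_P\,Q(x,\xi)$.

**Definition 12** *(Nested distance, cf. [13])* The nested distance $\mathsf{dl}_r(\mathbb P,\tilde{\mathbb P})$ of order $r\ge1$ is the infimum of $(\mathbb E_\pi\,\mathsf d(\xi,\tilde\xi)^r)^{1/r}$ over all couplings $\pi$ of $P$ and $\tilde P$ such that

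$$\pi(A\times\tilde\Omega\mid\mathcal F_t\otimes\tilde{\mathcal F}_t)=P(A\mid\mathcal F_t),\qquad\pi(\Omega\times B\mid\mathcal F_t\otimes\tilde{\mathcal F}_t)=\tilde P(B\mid\tilde{\mathcal F}_t)\tag{6}$$

for all $t$, $A\in\mathcal F_N$ and $B\in\tilde{\mathcal F}_N$.

Definition 20 of [14] prints $A\in\mathcal F_t$ and $B\in\tilde{\mathcal F}_t$. We read this as a misprint, since it would make (6) vacuous.

**Theorem 13** *Let the decision spaces $\mathbb X_t$ be standard Borel, let $0<\beta\le1$, and suppose that $|Q(x,a)-Q(x,b)|\le L\,\mathsf d(a,b)^\beta$ for all $x\in\mathbb X$ and $a,b\in\Xi$. Then, for every $r\ge1$,*

$$|v(\mathbb P)-v(\tilde{\mathbb P})|\le L\,\mathsf{dl}_r(\mathbb P,\tilde{\mathbb P})^\beta,$$

*and equality can occur.*

*Proof* Let $\pi$ satisfy (6) and have finite cost, and let $x$ be a policy for $\mathbb P$ with $\mathbb E_P\,Q(x,\xi)<\infty$. On $\Omega\times\tilde\Omega$, let $y_t$ be the coordinate $\tilde\omega$, regarded as an element of the measurable space $(\tilde\Omega,\tilde{\mathcal F}_t)$. By the second condition in (6) and the tower property, $x$ is compatible with $y$.

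Lemma 7 gives $(\tilde{\mathcal F}_t)$-adapted processes $\tilde x_u(\tilde\omega):=S_u(\tilde\omega,\dots,\tilde\omega)$ such that $(\tilde x_U,\tilde\omega)$ has the law of $(x,\tilde\omega)$. In particular, $\tilde x_u$ is a policy for almost every $u$. As in (4),

$$v(\tilde{\mathbb P})\le\int\mathbb E_{\tilde P}\,Q(\tilde x_u,\tilde\xi)\,du=\mathbb E_\pi\,Q(x,\tilde\xi)\le\mathbb E_P\,Q(x,\xi)+L\,\mathbb E_\pi\,\mathsf d(\xi,\tilde\xi)^\beta.$$

Hölder's inequality gives $\mathbb E_\pi\mathsf d^\beta\le(\mathbb E_\pi\mathsf d^r)^{\beta/r}$. Take the infimum over $x$ and $\pi$, and then exchange the two models.

Equality holds for two deterministic paths $a$ and $b$ with $Q(x,\cdot)=L\,\mathsf d(a,\cdot)^\beta$. □

*Remark 14* In Example 4, Theorem 13 gives $\mathsf{dl}_1>\mathbb E\,\mathsf d(\xi,T(\xi))$ for the natural filtrations and $\mathsf d=c$. So the cost of a nonanticipative map need not bound the nested distance, even if $P$ has conditional densities and $P^T$ is discrete. The statement to this effect in [15, Remark 1.5] thus needs an additional hypothesis as well.

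## 5 General maps and Lipschitz transition probabilities

The nearest-neighbor maps used in [14, Algorithm 5] need not be compatible, as Example 4 shows. Their cost still controls the error if the transition probabilities of $P$ are Lipschitz.

This principle is due to Küchler [11]. Related stagewise recursions appear in Mirkov and Pflug [12] and in Backhoff et al. [2, Sect. 3], and Blanchet et al. [7] give bounds in terms of the ordinary Wasserstein distance. Here we derive a bound from (5) and show that its coefficients are optimal.

Let $\Xi_t=\tilde\Xi_t$ be complete separable metric spaces with metrics $\mathsf d_t$, and put $\mathsf d(a^t,b^t):=\sum_{s\le t}\mathsf d_s(a_s,b_s)$. Suppose that $P$ has transition probabilities satisfying

$$W_1\big(P_{t+1}(\cdot\mid a^t),P_{t+1}(\cdot\mid b^t)\big)\le K_t\,\mathsf d(a^t,b^t)\qquad(0\le t<N)\tag{7}$$

for all histories, where $K_t\ge0$ and $W_1$ is the Kantorovich distance. This is the $K$-Lipschitz property of [14, Definition 22] in its weakest case, $r=1$.

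We use one standard selection result. For a continuous nonnegative cost on Polish spaces, optimal couplings can be chosen measurably in any parameter on which the two marginals depend measurably (Villani [17, Corollary 5.22]).

**Theorem 15** *Assume (7), let $\tilde Q=Q$, and suppose that $|Q(x,a)-Q(x,b)|\le L\,\mathsf d(a,b)$ for all $x$, $a$ and $b$. Let $T$ be any nonanticipative map with finite errors $\varepsilon_t:=\mathbb E\,\mathsf d_t(\xi_t,\eta_t)$. Then*

$$-L\sum_{t=0}^N\varepsilon_t\ \le\ \tilde v-v\ \le\ L\sum_{t=0}^N(2\Lambda_t-1)\,\varepsilon_t,\qquad\text{where }\Lambda_t:=\prod_{s=t}^{N-1}(1+K_s).\tag{8}$$

*Proof* The lower bound is the first part of Theorem 8. For the upper bound we construct a pair $(\zeta,\theta)$ to which (5) applies. Let $(\zeta_0,\theta_0)$ have the law of $(\xi_0,\eta_0)$. Given $(\zeta^t,\theta^t)$, proceed as follows:

(i) draw a fresh auxiliary history $\alpha^t$ from the conditional law of $\xi^t$ given $\eta^t=\theta^t$,

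(ii) draw $(\alpha_{t+1},\zeta_{t+1})$ from an optimal coupling of $P_{t+1}(\cdot\mid\alpha^t)$ and $P_{t+1}(\cdot\mid\zeta^t)$, and

(iii) set $\theta_{t+1}:=T_{t+1}(\alpha^{t+1})$.

The process $\zeta$ has the transition probabilities of $P$, and hence law $P$. If $\theta^t$ has the law of $\eta^t$, then $(\alpha^{t+1},\theta^{t+1})$ has the law of $(\xi^{t+1},\eta^{t+1})$ by construction. By induction, $\theta$ has law $P^T$.

The conditional law of $\theta_{t+1}$ given $(\zeta^t,\theta^t)$ depends on $\theta^t$ only. By backward induction on $t$, the same is true of $\mathbb E[g(\theta)\mid\zeta^t,\theta^t]$ for every bounded $g$. Thus $\zeta$ is compatible with $\theta$.

Put $B_t:=\mathbb E\,\mathsf d(\zeta^t,\theta^t)+\sum_{s\le t}\varepsilon_s$. Since $\mathbb E\,\mathsf d(\alpha^t,\theta^t)=\sum_{s\le t}\varepsilon_s$, the triangle inequality gives $\mathbb E\,\mathsf d(\zeta^t,\alpha^t)\le B_t$. By (7),

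$$\mathbb E\,\mathsf d_{t+1}(\zeta_{t+1},\theta_{t+1})\le\mathbb E\,\mathsf d_{t+1}(\zeta_{t+1},\alpha_{t+1})+\varepsilon_{t+1}\le K_tB_t+\varepsilon_{t+1}.$$

Consequently $B_{t+1}\le(1+K_t)B_t+2\varepsilon_{t+1}$. As $B_0=2\varepsilon_0$, it follows that $B_N\le2\sum_t\Lambda_t\varepsilon_t$, that is,

$$\mathbb E\,\mathsf d(\zeta,\theta)\le\sum_{t=0}^N(2\Lambda_t-1)\,\varepsilon_t.$$

Now apply (5) with $c=L\,\mathsf d$. □

For independent stages we may take $K_t=0$. Then (8) is the published bound with $c=L\,\mathsf d$, for every nonanticipative map. In general, no coefficient $2\Lambda_t-1$ can be lowered uniformly in the dimension, even for objectives linear in $x$.

**Example 16** Fix $t$ and the constants $K_s$, and equip each $\Xi_s=\mathbb R^m$ with the $\ell^1$-norm. Define

$$\lambda_s:=0\quad(s<t),\qquad\lambda_t:=1,\qquad\lambda_{s+1}:=K_s(\lambda_0+\dots+\lambda_s)\quad(s\ge t),$$

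so that $\sum_{s>t}\lambda_s=\Lambda_t-1$. Let $\xi_s:=\lambda_s e_I$, where $e_I$ is a uniformly chosen standard basis vector. Condition (7) holds: the transitions from stages $s<t$ do not depend on the history, and for $s\ge t$ we may take $P_{s+1}(\cdot\mid a^s)$ to be the point mass at $K_s(a_0+\dots+a_s)$.

Let $T$ set the component at stage $t$ to zero and keep the others. Then $\varepsilon_t=1$ and all other errors vanish. Let each decision lie in the probability simplex of $\mathbb R^m$, and put

$$Q(x,a):=\sum_{i=1}^m x_{t,i}\sum_{s>t}\|a_s-\lambda_se_i\|_1-\|a_t\|_1,$$

for which $L=1$. The decision $x_t=\xi_t$ gives $v=-1$. Under $P^T$ the decision at stage $t$ is deterministic, and every choice has expected cost $2(1-1/m)(\Lambda_t-1)$. Hence

$$\tilde v-v=1+2\Big(1-\frac1m\Big)(\Lambda_t-1)\longrightarrow2\Lambda_t-1\qquad(m\to\infty).$$

## 6 Summary

Nonanticipativity of a transport map gives only one half of the stagewise transportation bound. On standard Borel state spaces, the other half holds for all objectives exactly if the map is compatible. In this case the original process can be simulated nonanticipatively from its image, and substituting the simulation into a policy proves the bound without convexity. The same argument gives stability in the nested distance. For maps which are not compatible, (8) provides an error estimate when the objective and the transition probabilities are Lipschitz.

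## References

1. Aumann, R.J.: Mixed and behavior strategies in infinite extensive games. In: Advances in Game Theory, pp. 627–650. Princeton University Press, Princeton (1964)
2. Backhoff, J., Bartl, D., Beiglböck, M., Wiesel, J.: Estimating processes in adapted Wasserstein distance. Ann. Appl. Probab. **32**(1), 529–550 (2022)
3. Backhoff, J., Beiglböck, M., Lin, Y., Zalashko, A.: Causal transport in discrete time and applications. SIAM J. Optim. **27**(4), 2528–2562 (2017)
4. Bartl, D., Wiesel, J.: Sensitivity of multiperiod optimization problems in adapted Wasserstein distance. arXiv:2208.05656
5. Beiglböck, M., Lacker, D.: Denseness of adapted processes among causal couplings. arXiv:1805.03185
6. Blackwell, D.: Equivalent comparisons of experiments. Ann. Math. Stat. **24**(2), 265–272 (1953)
7. Blanchet, J., Larsson, M., Park, J., Wiesel, J.: Bounding adapted Wasserstein metrics. arXiv:2407.21492
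8. Brémaud, P., Yor, M.: Changes of filtrations and of probability measures. Z. Wahrsch. Verw. Gebiete **45**, 269–295 (1978)
9. Heitsch, H., Römisch, W., Strugarek, C.: Stability of multistage stochastic programs. SIAM J. Optim. **17**(2), 511–525 (2006)
10. Kirui, K.B., Pflug, G.Ch., Pichler, A.: New algorithms and fast implementations to approximate stochastic processes. arXiv:2012.01185
11. Küchler, Ch.: On stability of multistage stochastic programs. SIAM J. Optim. **19**(2), 952–968 (2008)
12. Mirkov, R., Pflug, G.Ch.: Tree approximations of dynamic stochastic programs. SIAM J. Optim. **18**(3), 1082–1105 (2007)
13. Pflug, G.Ch., Pichler, A.: A distance for multistage stochastic optimization models. SIAM J. Optim. **22**(1), 1–23 (2012)
14. Pflug, G.Ch., Pichler, A.: Dynamic generation of scenario trees. Comput. Optim. Appl. **62**, 641–668 (2015)
15. Pflug, G.Ch., Pichler, A.: Approximation of multistage stochastic processes. arXiv:2611.35763 (2026)
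16. Rosenblatt, M.: Remarks on a multivariate transformation. Ann. Math. Stat. **23**(3), 470–472 (1952)
17. Villani, C.: Optimal Transport: Old and New. Springer, Berlin (2009)
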